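# How Far Should a Private Auction Diffuse? Bulow–Klemperer under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion auctions recruit buyers through a social network. A standard justification is the Bulow–Klemperer theorem: one extra buyer is worth more than knowing the distribution of valuations. We ask whether this remains true when the winner's identity must be $\epsilon$-differentially private (DP). We determine the exact revenue ceiling that privacy imposes on all networks. We then show that the theorem fails for every $\epsilon$: no number of recruits lets a seller who does not know the distribution always match an informed seller with two buyers. The theorem holds again if the extra buyer comes with privacy parameter $2\epsilon$, and the factor 2 is optimal for ordinal auctions. Finally, we design an incentive compatible diffusion mechanism that does not know the distribution and has privacy parameter at most $\epsilon+\eta\min\{\epsilon,1\}$. On every network with at least $\tilde O(e^\epsilon/\eta^3)$ buyers, it earns as much as any $\epsilon$-DP auction with any number of buyers. This number is optimal up to a logarithmic factor.

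## 1 Introduction

A seller can improve an auction by studying her buyers or by finding more of them. Bulow and Klemperer [1996] showed that the second route is better. For independent valuations from a regular distribution, the Vickrey auction with $n+1$ buyers earns at least as much as the optimal auction with $n$ buyers. *Diffusion auctions* [Li et al., 2017] put this advice into practice by having buyers invite their neighbours.

Jia et al. [2023] introduced *differentially private diffusion mechanisms* (DPDMs), in which the announced winner reveals little about any single bid. They too cite the Bulow–Klemperer theorem to explain why the seller wants diffusion. However, that theorem relies on selling to the highest bidder. In an $\epsilon$-DP auction, a buyer who bids zero keeps an $e^{-\epsilon}$ fraction of her best chance of winning, and she keeps it for free. Each recruit therefore brings a cost as well as competition. This leads to our question:

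> *Under differential privacy, can recruiting buyers replace knowing them, and how many must be recruited?*

**Contribution.** We answer this question for a single item and independent, identically distributed valuations.

1. We find the exact supremum of the revenue of $\epsilon$-DP auctions, which we call the *ceiling*. A seller who knows the distribution approaches it exponentially fast on every network. The same holds for social welfare. See Section 4.
2. We show that no number of extra buyers gives a Bulow–Klemperer theorem at equal privacy. One extra buyer suffices at privacy $2\epsilon$, and $\lfloor e^\epsilon\rfloor+2$ buyers then reach the ceiling. Auctions that allocate by comparing bids cannot improve the factor 2. See Section 5.
3. We design the **ticket DPDM**, which reaches the ceiling without knowing the distribution, using an arbitrarily small privacy slack. We determine the number of buyers needed for this, up to a logarithmic factor. Our lower bound holds even if the seller can contact all buyers directly. See Section 6.

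## 2 Related work

**Differentially private mechanism.** McSherry and Talwar [2007] brought DP to auctions through the exponential mechanism. Huang and Kannan [2012] made it exactly truthful for welfare maximisation. Lotteries with two probability levels go back to randomised response [Warner, 1965] and are extremal for many local privacy problems [Kairouz et al., 2016]. Azize et al. [2026] study prophet inequalities under local DP. The mechanism in Section 4 is a simple locally private stopping rule, and we claim no novelty for the rule itself. Our point is that it asymptotically matches every centrally private auction.

**Diffusion auction.** The recursive and layered DPDMs of Jia et al. [2023] are the closest work. They are evaluated by welfare, against the exponential mechanism, and have no revenue guarantee. From the layered DPDM we borrow the idea of making a buyer's outcome independent of her invitations. Zhang et al. [2023] optimise the revenue of diffusion auctions with a known distribution and no privacy constraint.

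**Prior-independent auction.** Without privacy, $\tilde\Theta(\eta^{-3})$ samples are necessary and sufficient to find a $(1-\eta)$-optimal price for a regular distribution [Dhangwatnotai et al., 2015; Huang et al., 2018]. Section 6 adapts the guarded empirical price of the former paper and the two-distribution argument of the latter. It also uses a score of the inverse sensitivity type [Asi and Duchi, 2020]. We know of no earlier Bulow–Klemperer theorem, positive or negative, under DP.

## 3 Problem formulation

### 3.1 Preliminaries

A seller $s$ has one item. Buyer $i$ has a valuation $v_i\ge0$ and a neighbour set $r_i$. She reports a bid $v_i'$ and a set $r_i'\subseteq r_i$. Only buyers reachable from $s$ along reported edges take part. A *network with $n$ buyers* has $n$ reachable buyers under truthful reports.

A randomised mechanism gives buyer $i$ a winning probability $x_i$ and an expected payment $P_i$. Both are measurable functions of the reports, and $\sum_i x_i\le1$.

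**Definition 3.1.** A mechanism is

- *incentive compatible* (IC) if reporting $(v_i,r_i)$ maximises $v_ix_i-P_i$, whatever the others report;
- *individually rational* (IR) if this report always gives $v_ix_i-P_i\ge0$;
- *$\epsilon$-DP* if changing one bid changes the probability of each outcome by a factor of at most $e^\epsilon$.

An *outcome* is the winner's identity or "no sale". Payments are not published, as in the privacy proofs of Jia et al. Publishing more would not affect our negative results. Throughout, $\epsilon>0$ and
$$K=e^\epsilon,\qquad a=K-1.$$

A *direct auction* has a fixed set of buyers, who report only bids. A DPDM on a fixed, truthfully reported network is a direct auction. Hence upper bounds on the revenue of direct auctions apply to all DPDMs.

Our DPDMs use the *invitation order*. Start with a list of the seller's neighbours. Process the listed buyers in turn, each time appending the reported neighbours who are not yet listed. Break ties by identifier. This order ignores bids, and the part up to and including $i$ is complete before $r_i'$ is read.

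### 3.2 Revenue of a privacy-aware seller

Valuations are drawn independently from a *prior* $F$. This is an atomless distribution on $[0,\infty)$ whose tail $S(t)=\Pr[v_i\ge t]$ satisfies $\sup_t tS(t)<\infty$. For $q\in(0,1]$, let
$$T(q)=\max\{t:S(t)\ge q\},\qquad R(q)=qT(q).$$
We may write $v_i=T(U_i)$ with $U_i$ uniform on $(0,1)$. The prior is *regular* if $R$ is concave. A mechanism is *prior-independent* if it does not depend on $F$.

Let $\mathrm{Rev}(M,F)=\mathbf E\sum_iP_i$ under truthful reports. Let $\mathrm{OPT}_\epsilon(n,F)$ be its supremum over IC, IR, $\epsilon$-DP direct auctions with $n$ buyers. Let $\mathrm{OPT}_\infty(n,F)$ be the supremum without the privacy constraint. We write $\mathrm{Vic}(n,F)$ for the revenue of the Vickrey auction.

**Theorem 3.2** (Bulow and Klemperer, 1996). *For regular $F$ and $n\ge1$, $\mathrm{Vic}(n+1,F)\ge\mathrm{OPT}_\infty(n,F)$.*

Our priors may have infinite mean. Appendix A checks that the classical proof covers this case.

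**Theorem 3.3** (Myerson, 1981). *A direct auction is IC if and only if, for all $i$ and $v_{-i}$, the function $x_i(\cdot)$ is non-decreasing and $P_i(t)=P_i(0)+tx_i(t)-\int_0^tx_i(z)\,dz$. It is then IR if and only if $P_i(0)\le0$.*

Given an IC and IR direct auction, fix $v_{-i}$ and put $b_i=x_i(0)$. Let $\mu_i$ be the measure with $\mu_i([0,t])=x_i(t+)-b_i$. If $x_i$ is continuous at $v_i$, then $x_i=b_i+\mu_i([0,v_i])$ and $P_i\le\int_{[0,v_i]}t\,d\mu_i$. Since $F$ is atomless, this holds almost surely, and so
$$\mathbf E[x_i\mid v_{-i}]=b_i+\int S\,d\mu_i,\qquad \mathbf E[P_i\mid v_{-i}]\le\int tS(t)\,d\mu_i.\tag{1}$$

**Definition 3.4.** Let $g_a(q)=\dfrac{aq}{1+aq}$. The *ceiling* of $F$ is
$$C_a(F)=\sup_{t\ge0}t\,g_a(S(t))=\sup_{0<q\le1}\frac{aR(q)}{1+aq}.$$

## 4 Sequential DPDM and the revenue ceiling

We first bound any private auction by a rule that chooses a single price. All our negative results come from this reduction.

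**Lemma 4.1.** *Let $M$ be an IC, IR, $\epsilon$-DP direct auction with $n$ buyers. To each bid vector $v$ one can assign a measure $\nu_v$ on $[0,\infty)$, of mass at most 1, such that for every prior $F$ the average $\bar\nu=\mathbf E_{v\sim F^n}\nu_v$ satisfies*
$$\mathrm{Rev}(M,F)\le a\int tS(t)\,d\bar\nu,\tag{2}$$
$$C_a(F)-\mathrm{Rev}(M,F)\ge\int L_F\,d\bar\nu,\tag{3}$$
*where $L_F(t)=C_a(F)(1+aS(t))-atS(t)\ge0$.*

*Proof.* Put $\nu_v=\frac1a\sum_i\mu_i$. Privacy gives $x_i(t)\le Kb_i$ for all $t$, so $\mu_i$ has mass at most $ab_i$. Thus $\nu_v$ has mass at most $\sum_ib_i\le\sum_ix_i(v)\le1$.

Summing the second part of (1) gives (2). Summing the first part gives
$$1\ge\mathbf E\sum_ib_i+a\int S\,d\bar\nu\ge\int(1+aS)\,d\bar\nu.$$
Multiply by $C_a(F)$ and subtract (2) to obtain (3). Definition 3.4 gives $L_F\ge0$. ∎

The *sequential DPDM* $\mathrm{SEQ}_t$ has a threshold $t$ and works as follows.

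**(1) Allocation.** Visit the buyers in invitation order until one is selected. Select the current buyer with probability $\frac K{K+1}$ if she bids at least $t$, and with probability $\frac1{K+1}$ otherwise.

**(2) Payment.** The selected buyer wins. She pays $ta/K$ if she bid at least $t$, and nothing otherwise.

**Lemma 4.2.** *$\mathrm{SEQ}_t$ is IC, IR and $\epsilon$-DP.*

*Proof.* The probability that $i$ is visited does not depend on her report. Once visited, she gets utility $v_i/(K+1)\ge0$ from a low bid. A high bid adds $a(v_i-t)/(K+1)$. Her invitations play no role. This proves IC and IR.

The outcome is a function of independent coins, one per buyer. Changing a bid alters the probabilities of one coin by a factor of at most $K$. ∎

Put $c_n=1-\left(\frac K{K+1}\right)^n$.

**Theorem 4.3.** *For every prior and every network with $n$ buyers,*
$$c_nC_a(F)\le\sup_t\mathrm{Rev}(\mathrm{SEQ}_t,F)\le\mathrm{OPT}_\epsilon(n,F)\le C_a(F).$$

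*Proof.* The last two inequalities follow from Lemmas 4.2 and 4.1. A visited buyer is selected with probability $p=\frac{1+aS(t)}{K+1}\ge\frac1{K+1}$ and pays $\frac{atS(t)}{K+1}$ in expectation. The total revenue is therefore $t\,g_a(S(t))\,(1-(1-p)^n)$. ∎

For instance, at $\epsilon=1$, any fifteen buyers give an informed seller 99% of what any network of any size could give her. Social welfare, the expected valuation of the winner, saturates in the same way.

**Theorem 4.4.** *Let $F$ have finite mean, and let $W$ solve $K\,\mathbf E(v_i-W)^+=\mathbf E(W-v_i)^+$. Every $\epsilon$-DP mechanism has expected welfare at most $W$. On every network with $n$ buyers, $\mathrm{SEQ}_W$ has expected welfare at least $c_nW$.*

*Proof.* Fix $v_{-i}$ and let $b=\inf_tx_i(t)$. Since $b\le x_i\le Kb$,
$$\mathbf E[x_i\cdot(v_i-W)\mid v_{-i}]\le b\left(K\,\mathbf E(v_i-W)^+-\mathbf E(W-v_i)^+\right)=0.$$
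Hence welfare is at most $W\Pr[\text{sale}]$. For $\mathrm{SEQ}_W$, equality holds and $\Pr[\text{sale}]\ge c_n$. ∎

**Example 4.5.** Let $F$ be uniform on $[0,1]$ and $\epsilon=5$. Then $W=1/(1+e^{-\epsilon/2})$, and $\mathrm{SEQ}_W$ has welfare above $0.92$ on every network with 1000 buyers. The benchmark of Jia et al. is the exponential mechanism on all buyers, with weights $e^{\epsilon v_i}$. As $n\to\infty$, its welfare tends to $1-1/\epsilon+1/(e^\epsilon-1)<0.81$.

## 5 Randomised Vickrey auction

We now turn to a seller who does not know $F$. At equal privacy, recruiting cannot make up for this.

**Theorem 5.1.** *Let $F_z$ be uniform on $[z,z(1+1/K)]$. Let $M$ be a prior-independent, IC, IR, $\epsilon$-DP mechanism. For all but countably many $z>0$, on every finite network,*
$$\mathrm{Rev}(M,F_z)<\mathrm{OPT}_\epsilon(2,F_z).$$

*Proof.* We first compute the ceiling. For $t$ in the support and $q=S(t)$,
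$$t\,g_a(q)=\frac{za}K\cdot\frac{q(K+1-q)}{1+aq}=\frac{za}K\left(1-\frac{(1-q)^2}{1+aq}\right).$$
Below the support this quantity is $ta/K$, and above the support it is 0. Hence $C_a(F_z)=za/K$, and $L_{F_z}(t)>0$ for all $t\ne z$.

Two buyers suffice to attain the ceiling. Call a bid *high* if it is at least $z$. If exactly one bid is high, that buyer wins with probability $1-\frac1{2K}$ and the other with probability $\frac1{2K}$. Otherwise each wins with probability $\frac12$. This rule is $\epsilon$-DP because $2-1/K\le K$. Bidding high always adds $\frac a{2K}$ to a buyer's winning probability. Charging each high bidder $\frac{za}{2K}$ in expectation is therefore IC and IR. Under $F_z$ both bids are high, so $\mathrm{OPT}_\epsilon(2,F_z)=C_a(F_z)$.

Now fix a network and apply Lemma 4.1 to $M$. The measure
$$A\mapsto\int_{[0,\infty)^n}\nu_v(A)\,e^{-\sum_iv_i}\,dv$$
is finite, so it has countably many atoms. Suppose $z$ is not one of them. Then $\nu_v(\{z\})=0$ for almost every $v$. As $F_z$ has a density, $\bar\nu(\{z\})=0$ under $F_z$.

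If $\bar\nu=0$, the revenue is at most 0 by (2). Otherwise the right side of (3) is positive. In both cases the revenue is below the ceiling. There are countably many finite networks, so only countably many $z$ are excluded in total. ∎

We next show that doubling $\epsilon$ repairs the theorem. As in the classical statement, the buyers here are reached directly. Section 6 deals with the incentive to invite. Given $n+1\ge2$ buyers, the *randomised Vickrey auction* RV works as follows.

**(1) Choice of participants.** If $n\le K$, set $\ell=n$. Otherwise let $\kappa=\lfloor K\rfloor$, $\lambda_{\kappa+1}=K-\kappa$ and $\lambda_\kappa=1-\lambda_{\kappa+1}$. Choose $\ell\in\{\kappa,\kappa+1\}$ with probability
$$\lambda_\ell\,\frac{K^2+\ell}{K^2+K}.$$
These probabilities sum to 1 because $\sum_\ell\lambda_\ell\,\ell=K$. Keep the first $\ell+1$ buyers.

**(2) Allocation and payment.** Give weight $K^2$ to the highest remaining bidder, breaking ties by identifier. Give weight 1 to the other $\ell$. Draw the winner in proportion to the weights. If the highest bidder wins, she pays $1-K^{-2}$ times the second-highest remaining bid. Any other winner pays nothing.

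**Lemma 5.2.** *RV is an IC, IR, $2\epsilon$-DP direct auction. Given $\ell$, its revenue is $\frac{K^2-1}{K^2+\ell}\mathrm{Vic}(\ell+1,F)$.*

*Proof.* Fix $\ell$, which is independent of the bids. The winning probabilities and expected payments are those of running Vickrey with probability $\frac{K^2-1}{K^2+\ell}$ and a free uniform lottery otherwise. Each participant wins with probability $\frac1{K^2+\ell}$ or $\frac{K^2}{K^2+\ell}$, which gives privacy. ∎

**Theorem 5.3.** *For every regular $F$ and $n\ge1$, RV with $n+1$ buyers earns at least $\mathrm{OPT}_\epsilon(n,F)$. With $\lfloor e^\epsilon\rfloor+2$ or more buyers, it earns at least $C_a(F)$.*

*Proof.* *Case $n\le K$.* Take any IC, IR, $\epsilon$-DP auction with $n$ buyers, and put $\tilde x_i=\frac Ka(x_i-b_i)$. Since $x_i/K\le b_i\le x_i$, we have $0\le\tilde x_i\le x_i$. Thus $\tilde x$ is feasible and monotone. By Theorem 3.3, it is IC and IR with payments $\frac Ka(P_i-P_i(0))\ge\frac KaP_i$. Therefore
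$$\mathrm{OPT}_\epsilon(n,F)\le\frac aK\mathrm{OPT}_\infty(n,F)\le\frac aK\mathrm{Vic}(n+1,F).$$
The claim follows from Lemma 5.2, because $\frac{K^2-1}{K^2+n}\ge\frac{K^2-1}{K^2+K}=\frac aK$.

*Case $n>K$.* By Lemma 5.2, the revenue is $\frac aK\sum_\ell\lambda_\ell\mathrm{Vic}(\ell+1,F)$. Fix $q\in(0,1]$. Offering the price $T(q)$ to $\ell$ buyers in turn is IC and IR. Theorem 3.2 thus gives
$$\mathrm{Vic}(\ell+1,F)\ge T(q)\left(1-(1-q)^\ell\right).$$
Since $\kappa\ge1$ and $\kappa-1+\lambda_{\kappa+1}=a$,
$$\sum_\ell\lambda_\ell(1-q)^\ell=(1-q)^\kappa(1-\lambda_{\kappa+1}q)\le(1-q)e^{-aq}\le\frac{1-q}{1+aq}.$$
So the revenue is at least
$$\frac aK\,T(q)\,\frac{Kq}{1+aq}=T(q)g_a(q).$$
Take the supremum over $q$ and apply Theorem 4.3. ∎

As $\epsilon\to\infty$, RV becomes the Vickrey auction. Like Vickrey, RV is *ordinal*: when the bids are distinct, the winning probabilities depend only on their ranking. Within this class the factor 2 is optimal, however many buyers are added.

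**Theorem 5.4.** *Suppose that for every $n$ there is an ordinal, IC, IR, $\epsilon'$-DP direct auction, with any number of buyers, that earns at least $\mathrm{OPT}_\epsilon(n,F)$ for all regular $F$. Then $\epsilon'\ge2\epsilon$.*

*Proof.* Fix $n$ and the corresponding auction. When $i$ bids $t$, each rival is above her independently with probability $S(t)$. The rivals above her, and those below her, are in uniformly random order. Hence she wins with probability $X_i(S(t))$, for a polynomial $X_i$ that does not depend on $F$.

Put $X=\sum_iX_i$. By IC, feasibility and privacy, $X$ is non-increasing on $[0,1]$, $\int_0^1X\le1$ and $X(0)\le e^{\epsilon'}X(1)$. Moreover, $\mathbf E\sum_i\mu_i([0,t])=X(S(t))-X(1)$. By (1), the revenue is at most $\int_0^1R(q)(-X'(q))\,dq$.

Define
$$A=\int_0^1q\,(-X'(q))\,dq,\qquad B=\int_0^1(1-q)(-X'(q))\,dq.$$
Integration by parts gives $A\le1-X(1)$. Hence
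$$A+B=X(0)-X(1)\le(e^{\epsilon'}-1)(1-A).\tag{4}$$

The prior with $S(t)=1/(1+t)$ has $R(q)=1-q$ and ceiling $a$. Theorem 4.3 then gives $B\ge c_na$. The uniform prior on $[1,1+\delta]$ has $R(q)\le(1+\delta)q$ and ceiling at least $a/K$. Letting $\delta\to0$ gives $A\ge c_na/K$.

Substitute both bounds into (4) and let $n\to\infty$. We obtain $a+a/K\le(e^{\epsilon'}-1)/K$, that is, $e^{\epsilon'}\ge K^2$. ∎

## 6 Ticket DPDM

RV cannot simply be run on a network, because a buyer would hide a strong rival. We now design a diffusion mechanism. By using the sizes of the bids, it also gets below the factor 2.

Fix $\eta\in(0,1]$ and put
$$\epsilon_\eta=\ln\big(1+(1+\eta)a\big)\le\epsilon+\eta\min\{\epsilon,1\}.$$

The idea is to hand out a fixed number of tickets, each of which raises its holder's weight in a lottery. The total weight is then fixed in advance, so later buyers cannot harm their inviters. The ticket price need not be chosen privately, since it only moves each winning probability between two fixed levels. Only the number of tickets needs a private choice.

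Set $\rho=\eta/20$ and $\beta=\rho/(16K)$. For an integer $m\ge1$, let
$$D=\left\lceil\tfrac2\rho\ln\tfrac m\beta\right\rceil,\qquad k_0=\lceil4D/\rho\rceil.$$
Take the least $m$ with $m\ge4Kk_0/\rho$. Then
$$m=O\!\left(e^\epsilon\eta^{-3}\left(\epsilon+\ln\tfrac2\eta\right)\right).$$
Finally, let $\alpha=e^{9\rho}a$ and $I=\{k_0,\dots,m\}$, and put $w_k=g_{e^{5\rho}a}(k/m)$ for $k\in I$. The *ticket DPDM* TIC works as follows.

**(1) Market division.** Take the first $2m$ buyers in invitation order. If there are fewer, append dummies who bid 0. The first $m$ form the *sample* and never win or pay. The next $m$ form the *market*.

**(2) Choice of price and supply.** Sort the sample bids as $y_1\ge\dots\ge y_m$. Put $y_l=\infty$ for $l\le0$ and $y_l=0$ for $l>m$. For $k\in I$, let
$$d(k)=\min\{d\in\mathbb Z_{\ge0}:\ y_{k-d}\,w_k\ge y_{j+d}\,w_j\text{ for all }j\in I\}.$$
Draw $k\in I$ with probability proportional to $e^{-\rho d(k)/2}$. Set the price $t=y_{k-D}$ and the supply $h=\lfloor e^{-3\rho}k\rfloor$.

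**(3) Assignment of tickets.** Visit the market in order, starting with $h$ tickets. If the number of tickets left equals the number of unserved buyers, including the current one, she receives a free ticket. Otherwise she buys a ticket if one is left and her bid is at least $t$.

**(4) Allocation and payment.** Draw a market buyer, using weight $1+\alpha$ for ticket holders and weight 1 for the others. If a dummy is drawn, there is no sale. A winner who bought a ticket pays $t\alpha/(1+\alpha)$. Nobody else pays.

Step (3) always assigns exactly $h$ tickets. So, given $k$, each market buyer wins with probability $p_k$ or $(1+\alpha)p_k$, where $p_k=1/(m+\alpha h)$.

**Lemma 6.1.** *TIC is IC and IR in terms of both valuations and neighbours.*

*Proof.* A buyer cannot affect her position or her predecessors. Outside the market, her utility is 0. For a market buyer $i$, the distribution of $k$ depends only on her predecessors. Given $k$, so do the price and the number of tickets left at her turn.

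Her utility is $p_kv_i\ge0$ without a ticket. A free ticket adds $\alpha p_kv_i$, and a bought ticket adds $\alpha p_k(v_i-t)$. None of these depends on $r_i'$. When a ticket is for sale, a truthful bid buys it exactly when $v_i\ge t$. ∎

**Lemma 6.2.** *TIC is $\epsilon_\eta$-DP.*

*Proof.* Consider two profiles that differ in one bid, and mark quantities for the second with a prime. The sorted samples satisfy $y_{l+1}\le y_l'\le y_{l-1}$ for all integers $l$. For $d=d(k)$ and $j\in I$,
$$y'_{k-d-1}w_k\ge y_{k-d}w_k\ge y_{j+d}w_j\ge y'_{j+d+1}w_j.$$
By symmetry, $|d(k)-d'(k)|\le1$. Each weight $e^{-\rho d(k)/2}$, and the sum of these weights, changes by a factor of at most $e^{\rho/2}$. Hence the probability of each $k$ changes by a factor of at most $e^\rho$.

Write $p_k=\frac{1+u_k}{m(1+\alpha)}$, where $0\le u_k\le\alpha$. Put $u=\mathbf E'[u_k]$, so that $\mathbf E[u_k]\le e^\rho u$. A market position wins with probability at most $(1+\alpha)\mathbf E[p_k]$ in the first profile and at least $\mathbf E'[p_k]$ in the second. The ratio is at most
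$$(1+\alpha)\frac{1+e^\rho u}{1+u}\le1+e^\rho\alpha=1+e^{\eta/2}a\le1+(1+\eta)a.$$
The first inequality holds because the fraction increases in $u$ and $u\le\alpha$. The outcome "no sale" is a union of dummy positions, so it obeys the same bound. ∎

**Lemma 6.3.** *On every network with at least $2m$ buyers and for every regular $F$, $\mathrm{Rev}(\mathrm{TIC},F)\ge C_a(F)$.*

*Proof.* For $k\in I$ we have $1\le D\le\rho k/4$. Together with $\rho\le1/20$, this gives
$$k-D\ge e^{-\rho}k,\qquad k+D\le e^\rho k,\qquad h\ge e^{-4\rho}k\ge k_0/2.\tag{5}$$
We use the following Chernoff bounds for a binomial variable $Z$:

- if $\mathbf EZ\le e^{-\rho}l$, then $\Pr[Z\ge l]\le e^{-\rho^2l/3}$;
- if $\mathbf EZ\ge e^\rho l$, then $\Pr[Z\le l]\le e^{-\rho^2l/3}$.

For $l\ge k_0/2$, both bounds are at most $\beta/m$.

*(a) Three likely events.* Write $y_l=T(U_{(l)})$, where $U_{(1)}\le\dots\le U_{(m)}$ are sorted uniform variables. Consider the events:

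- $E_1$: $d(k)\le D$.
- $E_2$: $e^{-\rho}l/m\le U_{(l)}\le e^\rho l/m$ for all integers $l\in[k_0/2,m]$.
- $E_3$: more than $h$ market buyers have valuation at least $t$.

A maximiser of $y_jw_j$ has $d(j)=0$, so $E_1$ fails with probability at most $me^{-\rho D/2}\le\beta$. Apply the Chernoff bounds to the number of uniform variables below $e^{\pm\rho}l/m$. A union bound shows that $E_2$ fails with probability at most $2\beta$.

On $E_2$, we have $mS(t)=mU_{(k-D)}\ge e^{-2\rho}k\ge e^\rho h$. The market valuations are independent of the sample and of $k$. Given $E_2$, the event $E_3$ therefore fails with probability at most $\beta$. All three events hold with probability at least $1-4\beta$.

*(b) Revenue on these events.* Suppose a ticket is given for free, and let $r$ tickets be left when this first happens. Exactly $h-r$ earlier market buyers bid at least $t$, and only $r$ buyers are unserved. This contradicts $E_3$. Hence all $h$ tickets are bought, and the expected revenue of the lottery is
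$$t\,\alpha hp_k=t\,g_\alpha(h/m).$$
The value $g_c(q)$ is an increasing function of the product $cq$. By (5), $\alpha h\ge e^{5\rho}ak$. Using $E_1$, the revenue is at least
$$y_{k-D}w_k\ge y_{j+D}w_j\qquad\text{for all }j\in I.$$

Put $q_0=2k_0/m$, so that $Kq_0\le\rho/2$. For $q\in[q_0,1]$, take $j=\lfloor e^{-2\rho}qm\rfloor$, which lies in $I$. By (5), $j+D\le e^{-\rho}qm$. Then $E_2$ gives $U_{(j+D)}\le q$, and so $y_{j+D}\ge T(q)$. Also $j+1\le e^\rho j$ gives $j\ge e^{-3\rho}qm$, and so $w_j\ge g_{e^{2\rho}a}(q)$. Since revenue is never negative,
$$\mathrm{Rev}(\mathrm{TIC},F)\ge(1-4\beta)\,T(q)\,g_{e^{2\rho}a}(q)\qquad(q_0\le q\le1).$$

*(c) Absorbing the losses.* We have
$$\frac{g_{e^\rho a}(q)}{g_{e^{2\rho}a}(q)}=1-\frac{1-e^{-\rho}}{1+e^\rho aq}\le1-\frac\rho{4K}=1-4\beta.$$
So for $q\ge q_0$, the revenue is at least $T(q)g_{e^\rho a}(q)\ge T(q)g_a(q)$.

For $q<q_0$, concavity and $R(1)\ge0$ give $R(q_0)\ge(1-q_0)R(q)$. Moreover, $Kq_0\le\rho/2\le1-e^{-\rho}$ gives $e^{-\rho}+aq_0\le1-q_0$. Hence the revenue is at least
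$$T(q_0)g_{e^\rho a}(q_0)=\frac{aR(q_0)}{e^{-\rho}+aq_0}\ge aR(q)\ge T(q)g_a(q).$$
Taking the supremum over $q$ completes the proof. ∎

Lemmas 6.1–6.3 and Theorem 4.3 give our diffusion result.

**Theorem 6.4.** *TIC is prior-independent, IC, IR and $\epsilon_\eta$-DP. Consider any network with at least $2m=O\big(e^\epsilon\eta^{-3}(\epsilon+\ln\frac2\eta)\big)$ buyers and any regular prior. Then TIC earns at least as much as every IC, IR, $\epsilon$-DP auction with any number of buyers, even one designed for that prior.*

The definition of the ceiling gives
$$C_{(1+\eta)a}(F)\le(1+\eta)C_a(F).\tag{6}$$
Running TIC with $a/(1+\eta)$ in place of $a$ therefore trades the privacy slack for revenue.

**Corollary 6.5.** *With the same bound on the number of buyers, a prior-independent, IC, IR, $\epsilon$-DP diffusion mechanism earns at least $C_a(F)/(1+\eta)$ for every regular $F$.*

Both statements use a nearly optimal number of buyers.

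**Theorem 6.6.** *Let $\eta\le1/64$. Suppose an IC and IR direct auction with $n$ buyers satisfies one of the following:*

1. *it is $\epsilon$-DP and earns at least $C_a(F)/(1+\eta)$ for all regular $F$;*
2. *it is $\epsilon_\eta$-DP and earns at least $C_a(F)$ for all regular $F$.*

*Then $n\ge2^{-17}e^\epsilon\eta^{-3}$.*

*Proof.* By (6), case 2 implies case 1 at the larger parameter $\epsilon_\eta$. So assume case 1, and put $\delta=16\eta\le1/4$. Define priors $F_1$ and $F_2$ by
$$S_1(t)=\frac1{1+t},\qquad S_2(t)=\begin{cases}\dfrac1{1+t}&\text{if }1+t\le K/\delta,\\[2mm]\dfrac{1-2\delta}{1+t-2K}&\text{otherwise.}\end{cases}$$
Then $S_2\le S_1$. Both priors are regular, since
$$R_1(q)=1-q,\qquad R_2(q)=\min\{1-q,\ 1-2\delta+(2K-1)q\}.$$
We have $C_a(F_1)=a$ and $C_a(F_2)\le a$. Taking $q=\delta/K$ shows that $C_a(F_2)\ge a(1-\delta)$.

Let $H=\{t:1+t\ge4K/\delta\}$. For $t\notin H$,
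$$L_{F_1}(t)=aKS_1(t)\ge a\delta/4.$$
For $t\in H$, we have $S_2(t)\le\delta/(4K)$, and so
$$L_{F_2}(t)\ge a(1-\delta)-a\big(1-2\delta+2KS_2(t)\big)\ge a\delta/2.$$

Let $\bar\nu_1$ and $\bar\nu_2$ be the averages from Lemma 4.1. By (3), $\int L_{F_j}\,d\bar\nu_j\le\eta a$ for $j=1,2$. Hence $\bar\nu_1(H^c)\le1/4$ and $\bar\nu_2(H)\le1/8$. Since $tS_1(t)\le1$, inequality (2) shows that $\bar\nu_1$ has mass at least $1-\eta$. Therefore
$$\bar\nu_1(H)-\bar\nu_2(H)\ge\tfrac58-\eta\ge\tfrac12.$$
The function $v\mapsto\nu_v(H)$ takes values in $[0,1]$ and does not depend on the prior. So $F_1^n$ and $F_2^n$ are at total variation distance at least $1/2$. Pinsker's inequality gives $n\,\mathrm{KL}(F_2\|F_1)\ge1/2$.

The two densities agree except where $1+t\ge K/\delta$, a set of $F_1$-probability $\delta/K$. On that set their ratio is
$$\frac{1-2\delta}{(1-2K/(1+t))^2}\in\left[1-2\delta,\frac1{1-2\delta}\right]\subseteq[1-4\delta,1+4\delta].$$
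Thus $\mathrm{KL}(F_2\|F_1)\le\chi^2(F_2\|F_1)\le16\delta^3/K$. We conclude that $n\ge K/(32\delta^3)=2^{-17}K\eta^{-3}$. ∎

## 7 Conclusion and future work

Privacy puts a ceiling on what diffusion can earn. An informed seller comes within a factor $1+\eta$ of it with $O(e^\epsilon\ln\frac2\eta)$ buyers. An uninformed seller needs $\tilde\Theta(e^\epsilon/\eta^3)$ buyers, whether the network is a star or a path. Recruiting alone never fully replaces knowledge of the prior, but it does so with any positive privacy slack.

Three questions remain open. (1) Can a non-ordinal auction with only one extra buyer improve the factor 2 in Theorem 5.3? (2) Is the logarithmic factor in Theorem 6.4 necessary? (3) What replaces the ceiling under approximate DP?

## Appendix A. Proof of Theorem 3.2

We follow Bulow and Klemperer, keeping the boundary term $R_0=R(0+)\ge0$. As $R$ is bounded and concave, $\varphi_i=R'(U_i)$ is integrable, and
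$$R(q)=R_0+\mathbf E\big[\varphi_i\mathbf 1\{U_i\le q\}\big].$$

Take an IC and IR auction with $n$ buyers. For every $t$, we have $tS(t)\le R_0+\mathbf E[\varphi_i\mathbf 1\{v_i\ge t\}]$. Since $\mu_i$ has mass at most 1, (1) gives $\mathbf EP_i\le R_0+\mathbf E[\varphi_i\cdot(x_i-b_i)]$. The numbers $x_i-b_i$ are non-negative and sum to at most 1. Hence
$$\mathrm{OPT}_\infty(n,F)\le nR_0+\mathbf E\max\{\varphi_1,\dots,\varphi_n,0\}.$$

In the Vickrey auction, buyer $i$ pays $R(\min_{j\ne i}U_j)$ in expectation, given the other valuations. Therefore
$$\begin{aligned}\mathrm{Vic}(n+1,F)&=(n+1)R_0+\mathbf E\max\{\varphi_1,\dots,\varphi_{n+1}\}\\&\ge nR_0+\mathbf E\max\{\varphi_1,\dots,\varphi_n,\varphi_{n+1}+R_0\}.\end{aligned}$$
Finally, $\mathbf E[\varphi_{n+1}+R_0]=R(1)\ge0$. Jensen's inequality in $\varphi_{n+1}$ completes the proof. ∎
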